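\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Dom}{\mathcal{D}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\tr}{trace}

\title{The Cost of a Consensus in Individualized Rank Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Collaborative ranking describes the preferences of $d_1$ users over $d_2$ items
by a low-rank score matrix, observed through $n$ random pairwise comparisons.
For recovering the whole matrix, comparisons are known to be as useful as
numerical ratings. We ask whether this remains true when only the consensus is
wanted, meaning the ranking by average score. Ratings give mean squared error
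$O(d_2/n)$, however many users there are. For comparisons we show that the
minimax error is
\[
 \frac{d_1}{n}\exp\Big(-\Theta\big(\sqrt{\log d_1}\big)\Big)
\]
when the rank is fixed, users outnumber items polynomially, and
$d_1\le n\le d_1d_2e^{-\sqrt{\log d_1}}$. We find the corresponding rate for
every $n\le d_1d_2$ and attain it in polynomial time. For arbitrary rank $r$ and
polynomially sparse sampling, we show that the error is $r\,d_1^{1-o(1)}/n$ once
$n\ge rd_1$. In the worst case, therefore, one ranking for the whole population
costs almost as much as a separate ranking for every user.
\end{abstract}

\section{Introduction}

Rank aggregation traditionally turns the comparisons made by a population into
one ordering. Lu and Negahban~\cite{LN} studied the more ambitious task of
producing an ordering for each person. In their model, each of $d_1$ users
compares $d_2$ items according to her own Bradley--Terry--Luce (BTL) scores, and
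the scores form a bounded matrix of rank $r$. They showed that $n$ random
comparisons determine this matrix with mean squared error of order
$r(d_1+d_2)\log(d_1+d_2)/n$. This is also the rate for completing the matrix from
ratings, so for that task a comparison is about as valuable as a rating.

Their introduction also observes that a single aggregate is trivial to obtain
from ratings, by averaging, and harder to obtain from comparisons. Their model
lets us ask how much harder. Suppose that users differ, but that all we want is
the ranking by average score. This target has only $d_2$ parameters. Averaging
ratings estimates it with error $O(d_2/n)$, a large saving when users greatly
outnumber items. \emph{Do comparisons offer the same saving?}

There is reason to hope so. The rank is small, the item factors are shared by
everyone, and the errors made on different users ought to cancel in the average.
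We show that, in the worst case, almost all of the saving is lost. Averaging over
$d_1$ users reduces the error by a factor $\exp(\Theta(\sqrt{\log d_1}))$, which
exceeds every power of $\log d_1$ and falls short of every power of $d_1$.

\paragraph{Past Work}
Oh, Thekumparampil and Xu~\cite{OTX} and Negahban et al.~\cite{NOTX} extended the
bound of~\cite{LN} and proved nearly matching lower bounds for the whole matrix.
Entrywise guarantees and inference for rankings are available under additional
assumptions on the factors~\cite{FKZ,LSS}, and Yu et al.~\cite{Yu} fit a
consensus together with low-rank disagreement. For the average score over the
class of~\cite{LN}, the best bounds we know when $d_1\ge d_2$ are
$O(rd_1\log d_1/n)$, from averaging an estimate of the matrix, and
$\Omega(d_2/n)$, from the case of identical users~\cite{HOX}.

Average utility has received much attention in preference alignment. Pooled BTL
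fitting ranks by Borda score, and anonymous comparisons do not identify the
average utility~\cite{SLH,Shirali}. G\"olz, Haghtalab and Yang~\cite{GHY} quantify
the resulting loss of welfare. Closest to our question, Aiyer and Shao~\cite{AS}
study how often a user must repeat a comparison for the ranking by average
utility to be recovered. The obstruction that appears there is also our starting
point: finitely many answers give access to polynomials in a winning probability,
whereas a score is its log-odds. Our setting differs in that pairs are drawn at
random and typically are not repeated, so information has to be pooled through
item factors that are themselves unknown. Our lower bounds persist even when
every user makes polynomially many comparisons.

We use several established ideas. Polynomial approximation and moment matching
are standard in functional estimation~\cite{LNS,WY}. So are Taylor expansions
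evaluated on independent subsamples~\cite{KL}; see~\cite{DW} for higher-order bias
correction in panel data. Wu et al.~\cite{Wu} denoise net-win vectors spectrally,
and Cao, Liang and Valiant~\cite{CLV} learn one side of a matrix from very sparse
rows. Our pruning step adapts outlier removal~\cite{DV}, and our way of summing a
Taylor series outside its disc of convergence follows Barvinok~\cite{Barvinok}.

\paragraph{Our contributions}
For fixed or slowly growing rank, we determine the minimax error of the consensus
at every sample size $n\le d_1d_2$, up to the constant in a subpolynomial
exponential factor. The estimator runs in polynomial time and needs neither
incoherence nor a lower bound on any singular value. For arbitrary rank and sparse
sampling, we show that no procedure improves by a power of $d_1$ on estimating the
entire matrix and averaging its rows.

Section~\ref{sec:model} sets up the problem and Section~\ref{sec:est} describes
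the estimator. The results are stated in Section~\ref{sec:main} and proved in
Section~\ref{sec:proofs}.

\paragraph{Notation:}
We write $L=\log d_1$, $m=n/d_1$ and $m_+=\max\{m,1\}$. For
$x\in\mathbb{C}^{d_2}$, $|x|$ is the Euclidean norm and $\|x\|=|x|/\sqrt{d_2}$ is
the root mean square. The vectors in $\mathbb{C}^{d_2}$ with coordinate sum zero
form the subspace $V$, and $P_0$ is the orthogonal projection onto $V$. The
largest absolute entry of a vector or matrix is $\|\cdot\|_\infty$. The Frobenius
and operator norms are $\|\cdot\|_F$ and $\|\cdot\|_\op$. For $J\subseteq[d_2]$,
$I_J$ is the coordinate projection onto $J$.

\section{Problem Statement and Model}\label{sec:model}

\subsection{Data and Observation Model}
Let $\Omega(r,\alpha)$ be the set of real $d_1\times d_2$ matrices of rank at most
$r$, with entries in $[-\alpha,\alpha]$ and with every row summing to zero. The
score matrix $\Theta^*\in\Omega(r,\alpha)$ has rows $\theta_1,\dots,\theta_{d_1}$.
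Independently for $i=1,\dots,n$, a triple $(k(i),l(i),j(i))$ is drawn uniformly
from $[d_1]\times[d_2]^2$. We observe the triple and an answer $y_i\in\{\pm1\}$,
where $y_i=1$ means that user $k(i)$ prefers $l(i)$ to $j(i)$. The BTL model is
\[
 \E[y_i\mid k(i)=k,\ l(i)=l,\ j(i)=j]=\tanh\frac{\Theta^*_{kl}-\Theta^*_{kj}}2 .
\]

The consensus score is $\bar\theta=d_1^{-1}\sum_k\theta_k$, and
$\bar\theta^\downarrow$ is its decreasing rearrangement. A ranking $\pi$ puts item
$\pi(j)$ in position $j$. We compare the score of that item with the score of the
item that belongs there:
\[
 \ell(\pi)=\frac1{d_2}\sum_{j}\big(\bar\theta_{\pi(j)}-\bar\theta^\downarrow_j\big)^2,
 \qquad
 \Risk=\inf_{\widehat\pi}\sup_{\Theta^*\in\Omega(r,\alpha)}\E\,\ell(\widehat\pi).
\]
Decreasing rearrangement is a contraction. Hence, if $\widehat\pi$ sorts an
estimate $\widehat\theta$,
\begin{equation}\label{eq:sort}
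 \ell(\widehat\pi)\le
 \big(\|\bar\theta-\widehat\theta\|+\|\widehat\theta^\downarrow-\bar\theta^\downarrow\|\big)^2
 \le4\|\widehat\theta-\bar\theta\|^2 .
\end{equation}
We prove upper bounds for estimation and lower bounds for ranking, so all of our
rates hold for both tasks.

\paragraph{Discussion of assumptions:}
This is the exactly low-rank model of~\cite{LN}, with the matrix multiplied by
$\sqrt{d_1d_2}$. That paper also takes the mean squared entry to be at most one.
Our upper bound does not need this, and the matrices in our lower bounds satisfy
it. For reference, suppose that we instead observed ratings
$z_i=\Theta^*_{k(i)l(i)}+\text{noise}$, with centered noise of unit variance. Then
$(d_2/n)\sum_iz_ie_{l(i)}$ would be unbiased for $\bar\theta$, with mean squared
error at most $(1+\alpha^2)d_2/n$.

\section{Estimation Procedure}\label{sec:est}

Fix $\kappa\in(0,1)$ and suppose that $d_2\le d_1^{1-\kappa}$ and
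$1\le n\le d_1d_2$. Both the estimator and the rate are governed by
\begin{equation}\label{eq:a}
 K_*=\frac La,\qquad
 a=\begin{cases}
 \log(1/m), & m<e^{-\sqrt L},\\
 \sqrt L, & e^{-\sqrt L}\le m\le Ld_2e^{-\sqrt L},\\
 \log(Ld_2/m), & m>Ld_2e^{-\sqrt L}.
 \end{cases}
\end{equation}

The Borda vector of user $k$ is $b_k=\Phi(\theta_k)$, where
\[
 \Phi(x)_l=\frac1{d_2}\sum_j\tanh\frac{x_l-x_j}{2}.
\]
It can be estimated without bias, and it lies in the convex set
\[
 \Dom=\big\{G\one/d_2:\ G\in\R^{d_2\times d_2},\ G=-G^T,\ \|G\|_\infty\le\beta\big\},
 \qquad \beta=\frac{1+\tanh\alpha}2 .
\]
Lemma~\ref{lem:inverse} will show that $\Phi$ has an analytic inverse
$\Psi:\Dom\to V$. We replace $\Psi$ by a polynomial and evaluate the polynomial on
independent estimates of $b_k$. The result for one user is very noisy, but its
bias is small, and the noise averages out across users.

Let $q$ be the least degree of a polynomial that approximates $\tanh(t/2)$ within
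$d_1^{-3}$ on $[-2\alpha,2\alpha]$. By analyticity, $q=O_\alpha(L)$. Set
\[
 K=\Big\lfloor\frac{\kappa K_*}{112}\Big\rfloor,\quad
 D=\min\{d_2,(q+1)^r\},\quad
 \tau=\min\Big\{1,\frac{m_+e^a}{d_2}\Big\},\quad
 H=e^{6a},\quad \lambda=d_1^{-4}.
\]
If $m<d_1^{-\kappa/8}$, return $\widehat\theta=0$. Otherwise proceed as follows.

\begin{enumerate}
\item \emph{Split the data.} Draw $n_0\sim\mathrm{Poisson}(n/2)$, and return $0$ if
$n_0>n$. Independently send each of the first $n_0$ comparisons to a training
batch with probability $1/2$, and otherwise to a uniformly chosen batch in
$\{0,\dots,K\}$. Put $v=4d_2/m$ and $v'=(K+1)v$. Let $Y_{kl}$ be $v$ times the sum
of the training answers with $k(i)=k$ and $l(i)=l$. Define $Y^{(s)}_{kl}$ in the
same way from batch $s$, with $v'$ in place of $v$.

\item \emph{Learn a subspace.} Let the columns of $U\in\R^{d_2\times D}$ be the top
$D$ right singular vectors of $Y$. Write $u_l^T$ for the rows of $U$, and
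$\widehat\Pi=UU^T$.

\item \emph{Prune items of high leverage.} Start with $J=[d_2]$, and write
$M_J=\lambda I+\sum_{l\in J}u_lu_l^T$. While some $l\in J$ has
$u_l^TM_J^{-1}u_l>\tau$, delete one such $l$. For the final $J$, put
$A=I_JUM_J^{-1}U^TI_J$.

\item \emph{Estimate the Borda vectors.} Let $Z_{k,s}=P_0\clip(AY^{(s)}_k)$, where
$Y_k^{(s)}$ is row $k$ of $Y^{(s)}$ and $\clip$ truncates each coordinate to
$[-H,H]$. Let $\tilde b_k$ be the Euclidean projection of $Z_{k,0}$ onto $\Dom$.

\item \emph{Invert and average.} With the weights $w_s$ of
Lemma~\ref{lem:inverse}, define
\[
 Q(\tilde b;x_1,\dots,x_K)=\Psi(\tilde b)+\sum_{s=1}^K\frac{w_s}{s!}\,
 \Psi^{(s)}(\tilde b)[x_1-\tilde b,\dots,x_s-\tilde b].
\]
Return $\widehat\theta=d_1^{-1}\sum_k\widehat\theta_k$, where
$\widehat\theta_k=Q(\tilde b_k;Z_{k,1},\dots,Z_{k,K})$.
\end{enumerate}

Projecting onto $\Dom$ and evaluating $\Psi$ are convex programs. The mixed
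derivatives in Step~5 are found by differentiating $\Phi\circ\Psi=\mathrm{id}$,
recursively over the subsets of the $K$ directions. This takes
$2^{O(K)}\mathrm{poly}(d_2)$ operations. Since $K\le\log d_1$, the procedure runs
in polynomial time.

\section{Main Results}\label{sec:main}

\begin{theorem}\label{thm:main}
Fix $\alpha>0$ and $\kappa\in(0,1)$. There are constants $c,C>0$, depending only on
$\alpha$ and $\kappa$, with the following property. If
\[
 d_1\ge C,\qquad 3\le d_2\le d_1^{1-\kappa},\qquad 1\le n\le d_1d_2,\qquad
 1\le r\le c\,\frac{\sqrt L}{\log L},
\]
then, with $K_*$ as in \eqref{eq:a} and $\widehat\theta$ as in
Section~\ref{sec:est},
\[
 c\min\Big\{1,\frac{d_1}n\Big\}e^{-CK_*}
 \ \le\ \Risk\ \le\ 4\sup_{\Omega(r,\alpha)}\E\|\widehat\theta-\bar\theta\|^2
 \ \le\ C\min\Big\{1,\frac{d_1}n\Big\}e^{-cK_*}.
\]
In particular, $\Risk=(d_1/n)\exp(-\Theta(\sqrt{\log d_1}))$ for
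$d_1\le n\le d_1d_2e^{-\sqrt{\log d_1}}$.
\end{theorem}

For $n\ge d_1$, comparisons are thus worse than ratings by a factor of at least
$d_1^{1-o(1)}/d_2$, already at rank one. At the same time, the upper bound improves
on the one implied by~\cite{LN} by more than any power of $\log d_1$. The first
case of \eqref{eq:a} gives the cost of a fixed small error $\epsilon$ as
$d_1\to\infty$. It takes $d_1^{1-\Theta(1/\log(1/\epsilon))}$ comparisons, whereas
$O(d_2/\epsilon)$ ratings suffice.

The square root comes from a trade-off. Consider a group containing a fraction
$e^{-a}/m$ of the items. Among $d_1$ users, none meets this group much more than
$L/a$ times. The data then reveal only about $L/a$ moments of the population's
attitude to the group, which leaves its average score uncertain by
$e^{-\Theta(L/a)}$. The group contributes $m^{-1}e^{-a-\Theta(L/a)}$ to the loss,
and this is largest when $a$ is of order $\sqrt L$. The other two cases of
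\eqref{eq:a} arise because a group can contain neither more than all the items nor
fewer than one. The upper bound shows that no other low-rank structure is harder,
and that the subspace need not be known.

Our second result has no restriction to small rank.

\begin{theorem}\label{thm:rank}
Fix $\alpha,\zeta>0$. There are $c,C>0$, depending only on $\alpha$ and $\zeta$,
such that if $d_1\ge C$, $1\le r\le d_1$ and $rd_1\le n\le d_1^{1-\zeta}d_2$, then
\[
 \Risk\ \ge\ c\,\frac{r\,d_1^{1-\zeta}}{n}.
\]
\end{theorem}

When $d_2\le d_1$, Theorem~1 of~\cite{LN}, Jensen's inequality and \eqref{eq:sort}
give $\Risk=O_\alpha(rd_1\log d_1/n)$. If the condition on $n$ in
Theorem~\ref{thm:rank} holds for one $\zeta$, it holds for every smaller one.
Hence $\Risk=r\,d_1^{1-o(1)}/n$ throughout this range, and averaging the rows of the
nuclear norm estimator is optimal up to a factor $d_1^{o(1)}$.

\section{Proof of Main Results}\label{sec:proofs}

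The constants $c,C$ may change from line to line. They depend only on the
parameters fixed in the theorem being proved, and $d_1$ is large in terms of those
parameters. We first deduce the theorems from four lemmas, and then prove the
lemmas.

\subsection{Proof of Theorem~\ref{thm:main}: upper bound}

Checking the three cases of \eqref{eq:a} gives
\begin{equation}\label{eq:afacts}
 \log L\le a\le L,\qquad m_+/m\le e^a,\qquad \tau<1\ \Longrightarrow\ a\ge\sqrt L .
\end{equation}
If $m<d_1^{-\kappa/8}$, then $K_*\le8/\kappa$, and the bound holds because
$\|\bar\theta\|\le\alpha$. Assume from now on that $m\ge d_1^{-\kappa/8}$.

The first lemma says that the inverse Borda map can be approximated by polynomials
at a rate free of the dimension. The error is proportional to the distance from
the point of expansion, and this produces the factor $d_1/n$ in the theorem.

\begin{lemma}\label{lem:inverse}
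There are $C$ and $\rho\in(0,1)$, depending only on $\alpha$, such that the
following hold. Each $b\in\Dom$ equals $\Phi(x)$ for a unique real $x=\Psi(b)\in V$,
and $\|\Psi(b)\|_\infty\le C$. The map $\Psi$ is holomorphic near $\Dom$ in $V$, and
is $C$-Lipschitz on $\Dom$ for $\|\cdot\|$. For $b\in\Dom$ and $h_1,\dots,h_s\in V$,
\begin{equation}\label{eq:deriv}
 \frac1{s!}\big\|\Psi^{(s)}(b)[h_1,\dots,h_s]\big\|
 \le C^s\|h_1\|\prod_{i=2}^s\|h_i\|_\infty .
\end{equation}
For each $K\ge0$ there are weights $w_1,\dots,w_K\in[0,1]$, given by
\eqref{eq:weights}, such that
\begin{equation}\label{eq:approx}
 \|Q(\tilde b;b,\dots,b)-\Psi(b)\|\le C\rho^K\|b-\tilde b\|
 \qquad\text{for all }b,\tilde b\in\Dom .
\end{equation}
\end{lemma}

Put $c_1=\min\{1/2,\ \kappa\log(1/\rho)/112\}$. We have
$DL\le(CL)^{r+1}\le L^{4r}$. Taking the constant in the restriction on $r$ to be at
most $c_1/4$, we obtain
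\begin{equation}\label{eq:D}
 DL\le e^{c_1\sqrt L},\qquad \rho^{2K}\le Ce^{-2c_1K_*}.
\end{equation}

Since $\PP(n_0>n)\le e^{-n/6}\le d_1^{-2}$, we may analyze the procedure as if the
supply of comparisons were unlimited, at an additive cost of $\alpha^2d_1^{-2}$.
All entries of all batches are then independent. Moreover,
\begin{equation}\label{eq:poisson}
 Y_{kl}=v(N^+_{kl}-N^-_{kl}),\qquad
 N^\pm_{kl}\sim\mathrm{Poisson}\Big(\frac{1\pm b_{kl}}{2v}\Big)\ \text{independent}.
\end{equation}
Thus $Y_{kl}$ has mean $b_{kl}$, variance $v$ and fourth central moment $v^3+3v^2$.
The same holds for $Y^{(s)}$ with $v'$ in place of $v$. The next two lemmas
describe Steps~2 and~3.

\begin{lemma}\label{lem:pca}
Under the present assumptions,
$\ \E\,d_1^{-1}\sum_k\|(I-\widehat\Pi)b_k\|^2\le d_1^{-\kappa/4}/m_+$.
\end{lemma}

\begin{lemma}\label{lem:prune}
The fraction $\mu=1-|J|/d_2$ of deleted items is at most $CDL/(\tau d_2)$, and is
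zero if $\tau=1$. We have $\|A\|_\infty\le\tau$, $(A^2)_{ll}\le\tau$ for all $l$, and
$\tr A^2\le D$. For every $x\in\R^{d_2}$,
\[
 \|Ax-I_Jx\|\le\|(I-\widehat\Pi)x\|+\sqrt\lambda\,\|x\| .
\]
\end{lemma}

Write $\Delta_k=\|Ab_k-I_Jb_k\|$. The two lemmas, with \eqref{eq:afacts} and
\eqref{eq:D}, give
\begin{equation}\label{eq:train}
 \E\frac1{d_1}\sum_k\Delta_k^2\le\frac{Cd_1^{-\kappa/4}}{m_+},
 \qquad
 \mu\le\frac{Ce^{-a/2}}{m_+}\,\one\{a\ge\sqrt L\}\le\frac{Ce^{-K_*/2}}{m_+}.
\end{equation}
In particular $\mu\le Ce^{-\sqrt L/2}$. Let $\E'$ denote expectation conditional on
the training batch.

\paragraph{The effect of pruning.}
Let $b_k'=P_0I_Jb_k$. We claim that $b_k'\in\Dom$. Let $G$ have entries
$\tanh((\Theta^*_{kl}-\Theta^*_{kj})/2)$ on $J\times J$ and zero elsewhere. The
vector $h=I_Jb_k-G\one/d_2$ has $\|h\|_\infty\le\mu$. The antisymmetric matrix
$(G_{lj}+h_l-h_j)$ has row averages $b_k'$, and its entries are bounded by
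$\tanh\alpha+2\mu\le\beta$. This proves the claim. Since
$\|b_k'-b_k\|\le\sqrt\mu$, Lemma~\ref{lem:inverse} yields
\begin{equation}\label{eq:prunebias}
 \|\Psi(b_k')-\theta_k\|\le C\sqrt\mu .
\end{equation}

\paragraph{The Borda estimates.}
Let $\xi=A(Y_k^{(s)}-b_k)$ and $\Lambda=e^{4a}$. By \eqref{eq:afacts},
$v'\tau\le4(K+1)e^{2a}\le\Lambda$. Use \eqref{eq:poisson} and the inequality
$e^x-1-x\le x^2$ for $|x|\le1$. For $t=\pm1/\Lambda$ they give
\[
 \log\E'e^{t\xi_l}\le t^2v'\sum_jA_{lj}^2\le t^2v'\tau\le1 .
\]
Hence $\E'(|\xi_l|-H+1)_+\le2e\Lambda e^{-(H-1)/\Lambda}\le d_1^{-2}$, because
$H/\Lambda=e^{2a}\ge L^2$ and $\Lambda\le d_1^4$. As $\|I_Jb_k\|_\infty\le1$, the mean
of $\clip(I_Jb_k+\xi)$ is within $d_1^{-2}$ of $I_Jb_k$ in each coordinate. Clipping
is a contraction, so the common mean $\bar z_k=\E'Z_{k,s}$ satisfies
\begin{equation}\label{eq:zbias}
 \|\bar z_k-b_k'\|\le\Delta_k+d_1^{-2}.
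\end{equation}
Clipping fixes $I_Jb_k$, and projection onto $\Dom$ is a contraction that fixes
$b_k'$. Therefore
\begin{equation}\label{eq:pilot}
 \E'\|\tilde b_k-b_k'\|^2\le\E'\|AY_k^{(0)}-I_Jb_k\|^2
 =\Delta_k^2+\frac{v'\tr A^2}{d_2}\le\Delta_k^2+\frac{4LD}m .
\end{equation}
The left side is also at most $4$, since both vectors lie in $\Dom$.

\paragraph{Bias and variance.}
The vectors $Z_{k,s}-\tilde b_k$, $\bar z_k-\tilde b_k$ and $b_k'-\tilde b_k$ have
entries bounded by $3H$. Our choice of $K$ ensures that
\[
 \sum_{s=1}^KsC^s(3H)^s\le e^{7aK}\le d_1^{\kappa/16}.
\]
So \eqref{eq:deriv} gives $\|\widehat\theta_k\|\le Cd_1^{\kappa/16}$. The
$\widehat\theta_k$ are conditionally independent, and hence
\begin{equation}\label{eq:var}
 \E'\|\widehat\theta-\E'\widehat\theta\|^2\le Cd_1^{\kappa/8-1}.
\end{equation}
Each term of $Q$ is multilinear in independent batches. Conditionally on the
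training batch and batch $0$, the mean of $\widehat\theta_k$ is therefore
$Q(\tilde b_k;\bar z_k,\dots,\bar z_k)$. Replace $\bar z_k$ by $b_k'$ one argument at
a time. By \eqref{eq:deriv} and the symmetry of derivatives, this changes $Q$ by at
most $d_1^{\kappa/16}\|\bar z_k-b_k'\|$. Now \eqref{eq:approx},
\eqref{eq:prunebias} and \eqref{eq:zbias} give
\[
 \|\E'\widehat\theta_k-\theta_k\|\le C\sqrt\mu+C\rho^K\E'\|\tilde b_k-b_k'\|
 +d_1^{\kappa/16}(\Delta_k+d_1^{-2}).
\]
Square this, average over $k$ and add \eqref{eq:var}. Using \eqref{eq:train} and
$m_+\le d_2\le d_1^{1-\kappa}$, we obtain
\[
 \E\|\widehat\theta-\bar\theta\|^2\le
 \frac{C\big(e^{-K_*/2}+d_1^{-\kappa/8}\big)}{m_+}
 +Ce^{-2c_1K_*}\,\frac1{d_1}\sum_k\E\|\tilde b_k-b_k'\|^2 .
\]
If $m<1$, we bound the last average by $4$. If $m\ge1$, then $K_*\ge\sqrt L$, and
\eqref{eq:D}, \eqref{eq:train} and \eqref{eq:pilot} bound it by $Ce^{c_1K_*}/m$.
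Since $K_*\le L$, the total is at most $Ce^{-cK_*}/m_+$ in both cases. The middle
inequality of the theorem is \eqref{eq:sort}. \qed

\subsection{Proof of Theorem~\ref{thm:main}: lower bound}

Both lower bounds use the following prior. Put $\alpha_0=\min\{\alpha,1\}/2$. Fix
disjoint groups $S_1,\dots,S_r$ of $pd_2$ items each, with $rp\le1/3$, and call the
other items the background. Let $\nu$ be a law on $[-\alpha_0,\alpha_0]$, and draw
independent $X_{kg}\sim\nu$. User $k$ gives score $X_{kg}$ to the items of $S_g$ and
score $0$ to the background. Centering the rows does not affect comparisons, and
produces a matrix in $\Omega(r,\min\{\alpha,1\})$. Let $\PP_\nu$ be the resulting
law of the data, and let $\nu^-$ be the reflection of $\nu$ about zero.

\begin{lemma}\label{lem:test}
Suppose that $\nu$ has mean $\epsilon>0$, that $2re^{-d_1\epsilon^2/8}\le1/8$, and
that $\mathrm{TV}(\PP_\nu,\PP_{\nu^-})\le1/4$. Then $\Risk\ge rp\epsilon^2/32$.
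\end{lemma}

Since $\Risk$ is nondecreasing in $r$, we may take $r=1$. Choose
\[
 pd_2=\max\Big\{1,\Big\lfloor\frac{d_2}3\min\Big\{1,\frac{e^{-\sqrt L}}m\Big\}\Big\rfloor\Big\}.
\]
Then $\frac16\min\{1,e^{-\sqrt L}/m\}\le p\le\frac13$, and so
$p\ge e^{-K_*}/(6m_+)$ in each case of \eqref{eq:a}. Let $N$ be the least odd
integer with $N\ge12K_*$. Since $K_*\ge1$, we have $N\le14K_*$.

Put $\eta=\tanh(\alpha_0/2)$, $t_i=\eta(2i-N)/N$ for $0\le i\le N$, and
$f(t)=\log\frac{1+t}{1-t}$. Let $\nu$ give mass $2^{1-N}\binom Ni$ to $f(t_i)$ for
each odd $i$. As $N$ is odd, $\nu^-$ is given by the same formula over even $i$. The
difference of the two expectations of a function of $t=\tanh(X/2)$ is $2^{1-N}$
times its $N$th finite difference. In particular, the two laws agree on
polynomials in $t$ of degree less than $N$. On the other hand,
\[
 f^{(N)}(t)=(N-1)!\big((1+t)^{-N}+(1-t)^{-N}\big)\ge2(N-1)! .
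\]
By the mean value theorem for finite differences, the mean $\epsilon$ of $\nu$
satisfies
\[
 2\epsilon\ge2^{1-N}\Big(\frac{2\eta}N\Big)^N2(N-1)!\ge\frac4N\Big(\frac\eta e\Big)^N .
\]
Thus $\epsilon\ge(\eta/6)^N\ge e^{-CK_*}$. Since $K_*\le L/\log L$, it follows that
$d_1\epsilon^2\to\infty$.

Condition on all the triples. A comparison by user $k$ between $S_1$ and the
background contributes a factor $(1\pm\tanh(X_{k1}/2))/2$ to her likelihood. Any
other comparison contributes $1/2$. If every user makes fewer than $N$ comparisons
of the first kind, the conditional laws of the answers under $\nu$ and $\nu^-$ are
therefore equal. A union bound gives
\[
 \mathrm{TV}(\PP_\nu,\PP_{\nu^-})\le d_1\binom nN\Big(\frac{2p}{d_1}\Big)^N
 \le d_1\Big(\frac{2emp}N\Big)^N .
\]
In the first case of \eqref{eq:a}, $mp\le e^{-a}$ and $N\ge12$. In the other two
cases, $N\ge12\sqrt L$ and
\[
 mp\le\max\{m/d_2,\ e^{-\sqrt L}\}\le\sqrt L\,e^{-a/2},
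\]
where we used $m/d_2\le\sqrt{m/d_2}$ and $a=\min\{\sqrt L,\log(Ld_2/m)\}$. So
$2emp/N\le e^{-a/2}$ in every case, and the total variation distance is at most
$d_1e^{-6L}$. Lemma~\ref{lem:test} gives
$\Risk\ge p\epsilon^2/32\ge ce^{-CK_*}/m_+$. \qed

\subsection{Proof of Theorem~\ref{thm:rank}}

The factor $r$ does not follow from using $r$ copies of the preceding law. A
comparison between two groups has a likelihood that is not polynomial in either
group's parameter, so matching moments no longer suffices. We instead match the
laws of all small patterns of comparisons.

Let $pd_2=\lfloor d_2d_1^{-\zeta}/m\rfloor\ge1$. Then
$d_1^{-\zeta}/2\le mp\le d_1^{-\zeta}$, and $rp\le d_1^{-\zeta}\le1/3$ because
$m\ge r$. For each user, form a multigraph on $[r]$. It has an edge $\{g,g'\}$ for
each of her comparisons between distinct groups $S_g$ and $S_{g'}$, and a loop at
$g$ for each comparison between $S_g$ and the background. Her remaining answers
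are independent fair coins.

Put $N=\lceil3/\zeta\rceil$, and suppose that some component has at least $N$
edges. Then there are a user, a starting group, and $N$ distinct comparisons by
that user, each involving the starting group or a group touched by an earlier one.
At most $N$ groups are available at each step. The probability of this event is
thus at most
\begin{equation}\label{eq:components}
 d_1r\,n^N\Big(\frac{2Np}{d_1}\Big)^N\le(2N)^Nd_1^{2-\zeta N}\le\frac14 .
\end{equation}

A \emph{pattern} is a connected multigraph with fewer than $N$ edges, loops
allowed, together with an answer on each edge. The number $M$ of patterns up to
isomorphism depends only on $\zeta$. Let $F(\nu)\in\R^M$ list the probabilities of
their answers when the vertex scores are independent with law $\nu$. Given the
triples, different components have independent answers. By \eqref{eq:components},
the equality $F(\nu)=F(\nu^-)$ therefore implies
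$\mathrm{TV}(\PP_\nu,\PP_{\nu^-})\le1/4$. It remains to find such a $\nu$ with
nonzero mean.

Choose primes $q_0<\dots<q_M$ so large that $x_i=q_i/(q_i-1)$ satisfies
$\log x_i\le\alpha_0$. The numbers $\log x_i$ are linearly independent over
$\mathbb{Q}$. Indeed, in a nontrivial multiplicative relation among the $x_i$, the
largest prime $q_i$ involved could not cancel. For $h$ on the unit sphere of
$\R^{M+1}$, let $\nu_h$ give mass $(1\pm h_i)/(2M+2)$ to $\pm\log x_i$. Then
$\nu_h^-=\nu_{-h}$, and the Borsuk--Ulam theorem gives a solution of
\[
 F(\nu_h)=F(\nu_{-h}),\qquad \sum_ih_i^2=1 .
\]
All BTL probabilities among the scores $0,\pm\log x_i$ are rational. This is
therefore a system of polynomial equations in $h$ with rational coefficients. By
Tarski's transfer principle~\cite{BCR}, such a system has a solution in real
algebraic numbers whenever it has a real solution. Take $h$ to be algebraic.

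Baker's theorem~\cite[Theorem~2.1]{Baker} states that logarithms of algebraic
numbers that are linearly independent over $\mathbb{Q}$ are also linearly
independent over the algebraic numbers. Hence the mean
$\epsilon=\sum_ih_i\log x_i/(M+1)$ of $\nu_h$ is nonzero. Replacing $h$ by $-h$ if
necessary, we have $\epsilon>0$. This number depends only on $\alpha$ and $\zeta$,
and $r\le d_1$, so Lemma~\ref{lem:test} applies for large $d_1$. It gives
$\Risk\ge\epsilon^2rd_1^{-\zeta}/(64m)$. \qed

\subsection{Proof of Lemma~\ref{lem:inverse}}

\paragraph{The real inverse.}
For $b=G\one/d_2\in\Dom$, consider the function
\[
 W(x)=\frac1{d_2^2}\sum_{l,j}\Big[2\log\cosh\frac{x_l-x_j}2-G_{lj}(x_l-x_j)\Big]
\]
on the real vectors in $V$. It is strictly convex, with gradient
$(2/d_2)(\Phi(x)-b)\in V$. In particular, $\Phi$ is injective on these vectors. Since
$2\log\cosh(t/2)\ge|t|-2$ and $x$ has mean zero,
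\[
 W(x)\ge\frac{1-\beta}{d_2^2}\sum_{l,j}|x_l-x_j|-2\ge\frac{1-\beta}{d_2}\sum_j|x_j|-2 .
\]
So $W$ has a unique minimizer $x=\Psi(b)$, which solves $\Phi(x)=b$. From
$W(x)\le W(0)=0$ we get $d_2^{-1}\sum_j|x_j|\le2/(1-\beta)$. If $x_l>0$, splitting
the following sum according to whether $x_j\ge x_l/2$ gives
\[
 1-\beta\le1-b_l=\frac1{d_2}\sum_j\frac2{1+e^{x_l-x_j}}
 \le\frac8{(1-\beta)x_l}+\frac4{x_l}.
\]
Negative coordinates are symmetric. Thus $\|x\|_\infty\le12/(1-\beta)^2$.

\paragraph{The complex extension.}
At such an $x$, the derivative $T=\Phi'(x)$ is
\[
 (Th)_l=\frac1{d_2}\sum_jg_{lj}(h_l-h_j),\qquad
 g_{lj}=\frac1{2\cosh^2((x_l-x_j)/2)}\ge g_0,
\]
where $g_0>0$ depends only on $\alpha$. For real $h\in V$, the quadratic form of $T$
shows that $\|Th\|\ge g_0\|h\|$. Evaluating $Th$ at a coordinate where $|h_l|$ is
largest shows that $\|Th\|_\infty\ge g_0\|h\|_\infty$. Separating real and imaginary
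parts, we see that $T^{-1}:V\to V$ has norm at most $2/g_0$ for both norms.

Choose $\delta\in(0,1/2)$, depending only on $\alpha$, so that each $g_{lj}$ changes by
at most $g_0/8$ on the complex ball $\{x'\in V:\|x'-x\|_\infty\le\delta\}$. On this
ball, the absolute row and column sums of $\Phi'(x')-T$ are at most $g_0/4$. Hence
$I-T^{-1}\Phi'(x')$ has norm at most $1/2$ on $V$, for both norms.

Put $\omega=\delta g_0/4$. For $z\in V$ with $\|z-b\|_\infty<\omega$, the map
$x'\mapsto x'+T^{-1}(z-\Phi(x'))$ is a contraction of the ball into itself. Its
iterates from $x$ are holomorphic in $z$ and converge uniformly. Their limit is a
holomorphic local inverse of $\Phi$, real at real $z$, whose derivative has norm at
most $4/g_0$. If the domains of two such inverses meet, the intersection is open,
convex and closed under conjugation. The inverses agree at its real points by
injectivity, and so they agree throughout. Thus $\Psi$ is holomorphic on the open
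$\omega$-neighborhood of $\Dom$ in $(V,\|\cdot\|_\infty)$, and there
\begin{equation}\label{eq:lip}
 \|\Psi'(z)h\|\le(4/g_0)\|h\| .
\end{equation}
The Lipschitz bound follows because $\Dom$ is convex.

To prove \eqref{eq:deriv}, normalize $\|h_i\|_\infty=1$ for $i\ge2$. Apply Cauchy's
estimate to $(t_2,\dots,t_s)\mapsto\Psi'(b+\sum_{i\ge2}t_ih_i)h_1$ on the polydisc of
radius $\omega/s$. By \eqref{eq:lip}, its mixed derivative at zero has norm at most
$(4/g_0)(s/\omega)^{s-1}\|h_1\|$. Now divide by $s!\ge(s/e)^s$.

\paragraph{The polynomial approximation.}
Since $\|b-\tilde b\|_\infty\le2$, the function
$f(t)=\Psi(\tilde b+t(b-\tilde b))-\Psi(\tilde b)$ is holomorphic within distance
$\omega/2$ of $[0,1]$. By \eqref{eq:lip}, $\|f(t)\|\le C\|b-\tilde b\|$ there. Define
\[
 \gamma=\omega/4,\qquad \rho=\sqrt{1-e^{-1/\gamma}},\qquad
 \varphi(z)=-\gamma\log(1-\rho z).
\]
Then $\varphi(0)=0$ and $\varphi(\rho)=1$. For $|z|<1$ we have
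$|\mathrm{Im}\,\varphi(z)|<\gamma\pi/2$ and
$-\gamma\log2<\mathrm{Re}\,\varphi(z)<1+\gamma\log2$. So $\varphi(z)$ lies within
$2\gamma=\omega/2$ of $[0,1]$. By Cauchy's estimate, every Taylor coefficient of
$f\circ\varphi$ has norm at most $C\|b-\tilde b\|$. Its Taylor polynomial of degree
$K$, evaluated at $\rho$, is therefore within $C\rho^K\|b-\tilde b\|$ of $f(1)$. This
value equals $\sum_{s=1}^Kw_sf^{(s)}(0)/s!$, where
\begin{equation}\label{eq:weights}
 w_s=\sum_{i=s}^K\rho^i\,[z^i]\varphi(z)^s
\end{equation}
and $[z^i]$ extracts the coefficient of $z^i$. This proves \eqref{eq:approx}. The
coefficients of $\varphi$ are nonnegative, so $0\le w_s\le\varphi(\rho)^s=1$. \qed

\subsection{Proof of Lemma~\ref{lem:pca}}

Let $B$ have rows $b_k$, and factor $\Theta^*_{kl}=\langle f_k,g_l\rangle$ with
$f_k,g_l\in\R^r$. Replace $\tanh(t/2)$ in the definition of $b_k$ by its approximation
of degree $q$. Row $k$ then becomes a polynomial of degree at most $q$ in $g_l$. So
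$B$ is entrywise within $d_1^{-3}$ of a matrix of rank at most $D$. Consequently
there is an orthogonal projection $\Pi$ of rank $D$ for which $R=B(I-\Pi)$ has
$\|R\|_F\le d_1^{-2}$.

Put $\Xi=Y-B$, $W=\Xi^T\Xi-vd_1I$ and $x=\|B(I-\widehat\Pi)\|_F$. Expanding
$\|Y\widehat\Pi\|_F^2\ge\|Y\Pi\|_F^2$, and using $\tr\widehat\Pi=\tr\Pi=D$, gives
\[
 x^2\le\|R\|_F^2+2\langle\Xi,B(\widehat\Pi-\Pi)\rangle+2D\|W\|_\op .
\]
Let $P$ be the projection onto the column space of $B\Pi$. We have
$\|B(\widehat\Pi-\Pi)\|_F\le x+\|R\|_F$, $(I-P)B=(I-P)R$ and
$\|\widehat\Pi-\Pi\|_\op\le1$. Hence
\[
 \langle\Xi,B(\widehat\Pi-\Pi)\rangle\le\|P\Xi\|_F\big(x+\|R\|_F\big)+\|\Xi\|_F\|R\|_F .
\]
Since $P$ is deterministic, $\E\|P\Xi\|_F^2\le vDd_2$. Also
$\E\|\Xi\|_F^2=vd_1d_2$ and $v\ge4$. Absorbing the term linear in $x$, we find
\begin{equation}\label{eq:x}
 \E x^2\le CD\big(vd_2+\E\|W\|_\op\big).
\end{equation}

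Write $W=\sum_kW_k$ with $W_k=\xi_k\xi_k^T-vI$, where the $\xi_k$ are the rows of
$\Xi$. Their coordinates are independent and centered, and $d_2=vm/4$. Therefore
\[
 \E W_k^2\preceq\E|\xi_k|^2\xi_k\xi_k^T=\big(v^3+(d_2+2)v^2\big)I\preceq Cv^3m_+I .
\]
With $N_{kl}=N_{kl}^++N_{kl}^-$, we also have
\[
 \|W_k\|_\op\le v+2d_2+2v^2\Big(\max_lN_{kl}\Big)\sum_lN_{kl}.
\]
A Poisson variable of mean $u$ exceeds $2u+t$ with probability at most $e^{-t}$. By a
union bound, the fourth moments of $\max_{k,l}N_{kl}$ and $\max_k\sum_lN_{kl}$ are at
most $CL^4$ and $C(m+L)^4$ respectively. The Cauchy--Schwarz inequality gives
$(\E\max_k\|W_k\|_\op^2)^{1/2}\le Cv^2L^2m_+$.

Set $\delta=vm_+/d_1$, so that $d_2/d_1\le\delta\le4d_1^{-7\kappa/8}\le1$. By
Lemma~\ref{lem:tropp} below,
$\E\|W\|_\op\le Cvd_1(\sqrt{L\delta}+L^3\delta)$. Substituting in \eqref{eq:x} and using
$m_+/m\le d_1^{\kappa/8}$ yields
\[
 \frac{\E x^2}{d_1d_2}\le\frac{CDL^3\sqrt\delta}m\le\frac{CDL^3d_1^{-5\kappa/16}}{m_+}.
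\]
By \eqref{eq:D}, $CDL^3\le d_1^{\kappa/16}$ for large $d_1$. \qed

\subsection{Proof of Lemma~\ref{lem:prune}}

Deleting $l$ multiplies $\det M_J$ by $1-u_l^TM_J^{-1}u_l\le e^{-\tau}$. The determinant
starts at $(1+\lambda)^D$ and never falls below $\lambda^D$. So there are at most
$D\log(1+1/\lambda)/\tau\le CDL/\tau$ deletions. For $l\in J$ we always have
$u_l^TM_J^{-1}u_l<1$, so there are none when $\tau=1$.

At termination, $0\preceq A\preceq I_J$, the rank of $A$ is at most $D$, and its
diagonal entries are at most $\tau$. These facts imply the three bounds on $A$.
Finally, $\|I_J-A\|_\op\le1$ and
\[
 (I_J-A)U=\lambda I_JUM_J^{-1}.
\]
The right side has operator norm at most
$\sup_{\sigma\ge0}\lambda\sigma/(\lambda+\sigma^2)\le\sqrt\lambda$. Apply these two
bounds to $(I-\widehat\Pi)x$ and $\widehat\Pi x$ respectively. \qed

\subsection{Proof of Lemma~\ref{lem:test}}

Let $S=\bigcup_gS_g$. Under $\nu$, Hoeffding's inequality shows that with probability
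at least $7/8$, every item of $S$ has consensus score at least $\epsilon/2$ above the
common score of the background. On this event, each item of $S$ placed outside the
first $|S|$ positions adds at least $\epsilon^2/(4d_2)$ to the loss. Under $\nu^-$ the
same holds with the last $|S|$ positions. The two sets of positions are disjoint.

Given a ranking, guess $\nu$ if at least half of $S$ lies in the first $|S|$
positions, and guess $\nu^-$ otherwise. The two error probabilities of this test sum
to at least $3/4$. On the events above, an error forces a loss of at least
$rp\epsilon^2/8$. The two Bayes risks therefore sum to at least
$(3/4-2/8)\,rp\epsilon^2/8$, and $\Risk$ is at least half of this. \qed

\subsection{A Matrix Moment Bound}

The proof of Lemma~\ref{lem:pca} used the following inequality.

\begin{lemma}[Tropp~\cite{Tropp}]\label{lem:tropp}
Let $W_k$ be finitely many independent, centered, symmetric $d\times d$ random
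matrices, with $d\ge2$. For an absolute constant $C$,
\[
 \E\Big\|\sum_kW_k\Big\|_\op\le C\sqrt{\log d}\,\Big\|\sum_k\E W_k^2\Big\|_\op^{1/2}
 +C\log d\,\Big(\E\max_k\|W_k\|_\op^2\Big)^{1/2}.
\]
\end{lemma}

\section{Discussion}

Comparisons match ratings for individualized ranking, but with many more users than
items they are polynomially worse for the consensus. The cause is a bias that
averaging cannot remove, concentrated on groups of items that each user rarely
meets.

Our hard instances have coherent item factors and many tied scores. The entrywise
bound of~\cite{LN} permits both, and neither harms recovery of the whole matrix.
Stronger assumptions may allow a faster rate for the consensus. We have not
determined the constant multiplying $K_*$, nor the subpolynomial factor for ranks
beyond the range of Theorem~\ref{thm:main}. Finally, our estimator is designed for
the asymptotic rate, and we make no claim about its performance at moderate sizes.

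\end{document}
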